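# A sharp limit on the number of studies in robust non-parametric meta-analysis of risk ratios and odds ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Errors that are negligible in one study accumulate when many studies are pooled. Existing criteria for meta-analysis without a Gaussian assumption therefore keep the number of studies, $K$, below a power of the study size. We show that for the mean log risk ratio and log odds ratio the limit is exponential. Suppose that every arm expects at least $m\ge1$ events (and $m$ non-events, for odds ratios). Suppose also that the arm sizes are known, of larger order than $\log K$, and at most polynomial in $K$. If $\limsup \log K/m<\pi^2$, and the random effects have non-degenerate variance and bounded fourth moments, an explicit empirical likelihood interval is asymptotically the same as if the true study effects had been observed. For equal arm sizes and bounded heterogeneity we also find the minimax interval length. When a fraction $K^{-1/2+o(1)}$ of the reports may be wrong, it is $K^{-(1+o(1))\gamma}$, where $\gamma$ is the mass that the semicircle law on $[-1,1]$ gives to $[0,\pi\sqrt{m/\log K}]$. The constant $\pi^2$ is then sharp. With no wrong reports, we prove the same formula outside the window $\pi^2<\log K/m<\pi^2+4$, and root-$K$ inference is impossible once $\log K\ge 11.3\,m$.

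**Keywords:** Confidence interval; Continuity correction; Empirical likelihood; Meta-analysis; Random-effects model; Rare events.

## 1. Introduction

Meta-analysis of binary outcomes pools studies that compare the risk of an event in two arms. Each study usually reports a confidence interval for its risk ratio or odds ratio. Under a random-effects model the true ratios differ between studies, and the overall effect is the mean of their logarithms.

Let study $i$ $(i=1,\dots,K)$ have arm sizes $n_{i1},n_{i0}$ and random risks $p_{i1},p_{i0}$. The studies are independent, and given the risks the two event counts are independent. The model is

$$
X_{ij}\sim \mathrm{Bin}(n_{ij},p_{ij}),\qquad \theta_i=\phi(p_{i1})-\phi(p_{i0})\sim G, \tag{1}
$$

with $\phi(p)=\log p$ for the risk ratio and $\phi(p)=\log\{p/(1-p)\}$ for the odds ratio. The distribution $G$ has mean $\theta$ and variance $\tau^2$, and has no parametric form.

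Liang, Huang, Dai and Wei (2024) proposed combining reported intervals by empirical likelihood (EL), and applied their method to these two effect measures. They asked how large $K$ may be relative to the study size $n$, and gave the criterion $K/n\to0$. Bias correction relaxes criteria of this kind. Gu and Chen (2022) reach $K=o(n^2)$ for a common parameter. Guerre and Wang (2026) treat heterogeneous parameters when the study-level bias is a power of $1/n$. In likelihood models, Bonhomme, Jochmans and Weidner (2026) reach $K=o(n^q)$ for any fixed $q$. These are sufficient conditions for particular methods. They do not say where every method must fail.

The closest lower bounds come from work on mixtures of count distributions. Donoho and Liu (1991) and Polyanskiy and Wu (2021) reduce the estimation of a linear functional to an extremal problem, which the latter solve in several cases by complex analysis. We follow that strategy. For support size estimation, Wu and Yang (2019) found errors of the form $\exp(-c\sqrt{m\log K})$, with different constants in their upper and lower bounds. Ali (2026) obtains an exact exponent for a latent proportion in Poisson mixtures with fixed support. Lee and Kennedy (2026) obtain minimax rates for smooth binomial mixing densities.

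The aim of this paper is to find the actual relationship between the number and the size of the studies in model (1). The relevant size is the least expected number of events per arm, $m$. Under the conditions of Section 3, a suitable EL interval is valid and loses nothing to within-study error for $K$ up to $e^{(\pi^2-o(1))m}$. For equal arm sizes, and with about $\sqrt K$ outlying reports allowed, no method goes further, and we find the exact exponent of the best interval length beyond the threshold. Without outliers we find the exponent outside a short window and bound it closely inside.

Section 2 reviews the standard approaches. Section 3 gives the method and the main theorems, and Section 4 evaluates the exponents. A discussion follows, and all proofs are in the Appendix.

## 2. Model-based meta-analysis and continuity corrections

With $\tilde p_{ij}=(X_{ij}+\frac12)/(n_{ij}+1)$, the usual reported interval is $[L_i,U_i]=Y_i\pm z_{1-\alpha/2}\hat\sigma_i$, where

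$$
Y_i=\phi(\tilde p_{i1})-\phi(\tilde p_{i0}),\qquad 
\hat\sigma_i^2=\sum_{j=0,1}\frac{\phi'(\tilde p_{ij})^2\,\tilde p_{ij}(1-\tilde p_{ij})}{n_{ij}+1}.
$$

Conventional analysis treats $Y_i$ as Gaussian. Generalized linear mixed models avoid that approximation but specify $G$ (Stijnen, Hamza and Özdemir, 2010). Under a fixed effect, a common odds ratio can be estimated at the root-$K$ rate from small tables (Breslow, 1981). The difficulty thus comes from an unspecified $G$.

The estimating function of Liang and others (2024) weights $Y_i-\theta$ by $1/(U_i-L_i)$. In model (1) the width depends on $\theta_i$, so under heterogeneity these weights generally shift the target. We use equal weights. What remains is the bias of the estimate of $\log p$, which is the subject of continuity corrections (Sweeting, Sutton and Lambert, 2004).

These corrections have a convenient description. Write $\mathbb E_p$ for expectation under $X\sim\mathrm{Bin}(n,p)$. A polynomial $H$ of degree at most $n$ with $H(0)=1$ equals $\mathbb E_p\,g(X)$ for a unique function $g$, and $g(0)=1$. Put

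$$
h(x)=-\sum_{l=x+1}^n\frac{1-g(l)}{l},\qquad x=0,\dots,n. \tag{2}
$$

Then $p\,\frac{d}{dp}\mathbb E_p h(X)=\mathbb E_p[X\{h(X)-h(X-1)\}]=1-H(p)$. Since $h(n)=0$,

$$
\mathbb E_p h(X)-\log p=\int_p^1\frac{H(v)}{v}\,dv. \tag{3}
$$

The choice $H=(1-p)^n$ gives the digamma estimator $d(x)=-\sum_{l=x+1}^n1/l$. The choice $H=(1-2p)^n$ gives the binomial form of the estimator of Grassberger (2003). For rare events their biases are roughly $e^{-np}$ and $e^{-2np}$, so some exponential range of $K$ is implicit in these known formulas. The question is how far any method can go, and what happens afterwards.

## 3. Non-parametric meta-analysis based on empirical likelihood

All limits are taken as $K\to\infty$. The arm sizes, $m$ and the distributions of the risks may depend on $K$.

**Assumption 1. Expected Events.** For some $m\ge1$, $n_{ij}p_{ij}\ge m$ almost surely for all $i,j$. For the odds ratio, also $n_{ij}(1-p_{ij})\ge m$.

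**Assumption 2. Order Condition.** The arm sizes are known, $\log K/\min n_{ij}\to0$, and $\log\max n_{ij}=O(\log K)$.

**Assumption 3. Outlying Reports.** Each table is independently replaced, with probability $\varepsilon\ge0$, by an arbitrary table with the same arm sizes.

Assumption 2 allows the risks to tend to zero. Its upper bound on the arm sizes serves only to limit the influence of an outlier. Assumption 3 represents, for example, errors of data extraction. The level $\varepsilon\approx K^{-1/2}$ is the one at which such errors become comparable with sampling error.

### 3.1 The estimating function

Take constants $\eta\in(0,1/5)$, $T>1$ and $r\in(0,1]$. Let $J=\lceil\sqrt{rT}\rceil$ and

$$
\rho(s)=\left\{\frac{\sin(s/2)}{s/2}\right\}^2\prod_{l=1}^J\cosh^2\left(\frac{rT}{\pi J}\sqrt{1-(lr/J)^2-s^2}\right). \tag{4}
$$

This function is even, entire and non-negative on the real line. For an arm of size $n$, put $k_0=\lceil(1-\eta)\sqrt{nT}\rceil$ and $N=\lfloor(1-\eta)n\rfloor$. With $p=\sin^2(t/2)$, define

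$$
H_0(p)=\frac{\sum_{|k|\le k_0}\rho(k/k_0)\cos kt}{\sum_{|k|\le k_0}\rho(k/k_0)},\qquad H(p)=(1-p)^{n-N}H_0(p). \tag{5}
$$

When $n/T$ is large, $k_0\le N$, so $H$ is a polynomial of degree at most $n$ with $H(0)=1$. Let $h_n$ be the corresponding function (2).

Each hyperbolic cosine in (4) is a limiting Dolph–Chebyshev function (van der Maas, 1954). Superposing extremal functions over a nested family of intervals is an idea from potential theory (Buyarov and Rakhmanov, 1999).

Set $\hat\phi_n(x)=h_n(x)$ for the risk ratio and $\hat\phi_n(x)=h_n(x)-h_n(n-x)$ for the odds ratio. The corrected effect of study $i$ is

$$
\hat\theta_i=\hat\phi_{n_{i1}}(X_{i1})-\hat\phi_{n_{i0}}(X_{i0}).
$$

It can be recovered from the reported interval, by the type of inversion used by Di Pietrantonj (2006).

- For the risk ratio, $\hat\sigma_i$ is strictly decreasing in $\tilde p_{i0}$ when $Y_i$ is held fixed. The interval and the arm sizes therefore determine the table.
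- For the odds ratio with $n_{i1}=n_{i0}=n$, the interval gives a quadratic equation for the control odds. Its roots correspond to $(X_{i1},X_{i0})$ and $(n-X_{i0},n-X_{i1})$, which have the same $\hat\theta_i$.

For an odds ratio with unequal arms, we assume that the table is available.

### 3.2 Random-effects meta-analysis

Define the EL ratio

$$
\mathcal R(\vartheta)=\sup\Big\{\prod_{i=1}^K Kw_i:\ w_i\ge0,\ \sum_i w_i=1,\ \sum_i w_i(\hat\theta_i-\vartheta)=0\Big\}.
$$

**Theorem 1.** *Let Assumptions 1–3 hold with $\varepsilon\le K^{-1/2}\exp\{-(\log K)^{2/3}\}$. Let $\tau^2$ be bounded away from zero and $\mathbb E(\theta_i-\theta)^4$ be bounded. Fix $\eta\in(0,1/5)$ and suppose that*

$$
\log K\le(1-5\eta)\pi^2m .
$$

*Construct $\hat\theta_i$ with $r=1$ and $T=(1+\eta)\log K$. Then $-2\log\mathcal R(\theta)\to\chi^2(1)$ in distribution. The interval $\{\vartheta:-2\log\mathcal R(\vartheta)\le\chi^2_{1-\beta}(1)\}$ has endpoints*

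$$
\frac1K\sum_{i=1}^K\theta_i\ \pm\ z_{1-\beta/2}\frac{\tau}{\sqrt K}+o_P(K^{-1/2}).
$$

To first order, these are the endpoints available to someone who observes the true effects. The construction does not use the value of $m$. If the risks are bounded away from zero and one, the condition on $m$ follows from Assumption 2. The criterion $K/n\to0$ is then replaced by $\log K/n\to0$.

### 3.3 The relationship between $K$ and $m$

Let all arms have size $n$, with $1\le m\le n/4$. Fix $\tau_0>0$ and $\beta\in(0,1/2)$. Consider all models in which the pairs $(p_{i1},p_{i0})$ are identically distributed, Assumptions 1 and 3 hold, and $\tau\le\tau_0$. The minimax half-length is

$$
\ell^*=\inf\{\ell:\ \text{some estimator }\hat\theta\text{ has }\mathbb P(|\hat\theta-\theta|\le\ell)\ge1-\beta\text{ in all these models}\}.
$$

The estimator may use $m$ and the complete tables. Define

$$
\gamma(r)=\frac2\pi\int_0^r\sqrt{(1-u^2)_+}\,du,\qquad 
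\gamma_0(r)=\frac2\pi\int_0^r\max\Big\{\sqrt{(1-u^2)_+},\frac{2r}{\pi}\Big\}\,du,
$$

and $\bar\gamma=\min(\gamma_0,1/2)$. The function $\gamma$ is concave, with $\gamma(r)<1/2$ for $r<1$ and $\gamma(r)=1/2$ for $r\ge1$.

**Theorem 2.** *In this setting let Assumption 2 hold, and put $r_K=\pi\sqrt{m/\log K}$. The following hold for both effect measures.*

*(a) If $\varepsilon=K^{-1/2+o(1)}$, then*

$$
\ell^*=K^{-(1+o(1))\gamma(r_K)}. \tag{6}
$$

*(b) If $\varepsilon=0$, then*

$$
K^{-(1+o(1))\bar\gamma(r_K)}\le\ell^*\le K^{-(1+o(1))\gamma(r_K)}.
$$

*In particular, (6) holds when $\log K\le\pi^2m$ or $\log K\ge(\pi^2+4)m$. If $\log K\ge11.3\,m$, then $\ell^*\ge K^{-0.499}$ for large $K$.*

*The upper bounds are attained by averages of the $\hat\theta_i$, which use only the reported intervals.*

The largest outlier fraction in Theorem 1 satisfies the condition of part (a). The lower bounds are proved with distributions that satisfy the moment conditions of Theorem 1 and have a constant, known control risk. Hence $\pi^2$ in Theorem 1 cannot be increased, whatever method is used.

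When $m=o(\log K)$, and in particular for fixed $m$, both parts give

$$
\ell^*=\exp\{-(2+o(1))\sqrt{m\log K}\}.
$$

Adding sparse studies then shortens the interval more slowly than any power of $K$.

The constant $\pi^2$ also has a meaning that does not involve outliers. It gives the least bias of a continuity correction whose values are not exponentially large.

**Corollary 3.** *Let $m\to\infty$, $m/n\to0$ and $\log n=O(m)$. There are functions $h$ with $\max_x|h(x)|\le e^{o(m)}$ and*

$$
\sup_{m/n\le p\le1}|\mathbb E_ph(X)-\log p|\le e^{-(\pi^2/2-o(1))m}.
$$

*The statement is false if $\pi^2/2$ is replaced by a larger constant.*

## 4. Numerical illustration

Table 1 evaluates the exponents in Theorem 2. The row for $\gamma$ is exact under the outlier model of part (a). Without outliers, the exponent lies between the two rows.

**Table 1.** Exponents of the minimax interval length.

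| $\log K/m$ | $\le\pi^2$ | 11.3 | 12 | 15 | 20 | 40 | 100 |
|---|---|---|---|---|---|---|---|
| $\gamma(r_K)$ | 0.500 | 0.490 | 0.483 | 0.452 | 0.407 | 0.303 | 0.197 |
| $\bar\gamma(r_K)$ | 0.500 | 0.499 | 0.487 | 0.452 | 0.407 | 0.303 | 0.197 |

The mortality example of Liang and others (2024) has $K=74$, for which $\pi^{-2}\log K=0.44$. For $K=10^4$ the value is $0.93$. These figures indicate scale only. The remainder terms in the theorems decrease slowly, and we make no claim about coverage at these values of $K$.

## 5. Discussion

For risk ratios and odds ratios, the polynomial restrictions on $K$ in the literature belong to the methods rather than to the problem. Under the conditions of Theorem 1, slightly more than $\pi^{-2}\log K$ expected events per arm make the Gaussian assumption unnecessary, both within and between studies. Below that level, robust inference on the mean of an unspecified $G$ slows down in the way described by (6). Access to the full tables does not change the exponent.

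Two cases remain open. With no outliers, we have not found the exact exponent for $\pi^2<\log K/m<\pi^2+4$, and we have located the loss of the root-$K$ rate only between $\pi^2$ and $11.3$. We have also not treated $\log K$ of the same order as $n$, which is where the limit would be reached for common events.

## Appendix. Proofs

Write $\Lambda=\log K$, $q(s)=(1-s^2)_+/2$, $b_{n,x}(p)=\binom nxp^x(1-p)^{n-x}$ and $\hat f(\xi)=\int f(u)e^{i\xi u}du$. We use three elementary facts.

First, the area of a quarter disc gives, for real $s$,

$$
\frac2\pi\int_0^r\sqrt{(1-u^2-s^2)_+}\,du\le q(s),\quad\text{with equality if }r^2+s^2\ge1. \tag{7}
$$

Second, $a_x=x^xe^{-x}/x!$ is decreasing and $b_{n,x}(x/n)=a_xa_{n-x}/a_n$. By Stirling's bound,

$$
b_{n,x}(x/n)\ge a_x\ge\frac1{3\sqrt{x+1}}. \tag{8}
$$

Third, for complex $t$ and $z=\sin^2(t/2)$,

$$
|z|+|1-z|=\cosh(\operatorname{Im}t). \tag{9}
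$$

### A.1 Properties of the correction

**Lemma 4.** *Fix $\eta\in(0,1/5)$. Let $m\ge1$ and*

$$
r=\min\{1,(1-2\eta)\pi\sqrt{m/T}\},\qquad \delta=\exp\{-T\gamma(r)+4\sqrt{rT}\}.
$$

*If $T$ and $n/T$ exceed a constant depending only on $\eta$, then for $m/n\le p\le1$ and all $x$,*

$$
|\mathbb E_ph_n(X)-\log p|\le\delta,\qquad |h_n(x)-d(x)|\le\delta e^{T/2}(1-\eta)^x,\qquad \mathbb E_p\{d(X)-\log p\}^2\le\frac4m .
$$

*Proof.* Note that $rT\ge\sqrt T$ and $\gamma(r)\ge r/2$.

*Step 1: size of $\rho$.* For real $v$ we have $|\cosh\sqrt v|\le e^{\sqrt{v_+}}$. For $v\ge0$ we have $\cosh\sqrt v\ge e^{\sqrt v}/2$. Applied to (4), these bounds produce a right-endpoint Riemann sum for the decreasing integrand in (7). That sum is at most the integral and at least the integral minus $r/J$. Hence, for real $s$,

$$
\rho(s)\le\min(1,4s^{-2})\,e^{Tq(s)},\qquad 
\rho(0)\ge4^{-J}e^{T\gamma(r)-2rT/(\pi J)}\ge e^{T\gamma(r)-3\sqrt{rT}-2}. \tag{10}
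$$

*Step 2: bias.* The function $\rho$ is integrable and has exponential type at most $\kappa=2rT/\pi+1$. By the Paley–Wiener theorem, $\hat\rho$ is continuous and vanishes outside $(-\kappa,\kappa)$. Also $\kappa/k_0<\pi$ when $n/T$ is large. The Fourier series of $\hat\rho(k_0t)$ on $[-\pi,\pi]$ converges absolutely and reads

$$
\hat\rho(k_0t)=\frac1{k_0}\sum_{k\in\mathbb Z}\rho(k/k_0)\cos kt .
$$

By (10), the terms with $|k|>k_0$ contribute at most $8$ in absolute value.

Let $Z=k_0^{-1}\sum_{|k|\le k_0}\rho(k/k_0)$. Since $\rho\ge0$, Fourier inversion gives $\rho(0)\le\kappa\hat\rho(0)/\pi$. Thus $Z\ge\pi\rho(0)/\kappa-8$. By (10), $1/Z=o(\delta)$ as $T\to\infty$, uniformly in $m$ and $n$.

If $p\ge m/n$ and $t\in[0,\pi]$, then $k_0t\ge2k_0\sqrt p\ge2(1-\eta)\sqrt{mT}\ge\kappa$. Therefore $|H_0(p)|\le8/Z$. By (3), the bias is at most

$$
\frac8Z\int_{m/n}^1e^{-\eta nv}\frac{dv}v\le\frac{8}{\eta Z}\le\delta .
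$$

*Step 3: size of the correction.* For $0\le s<1$,

$$
\sup_y\,(sy-\log\cosh y)=\int_0^s\operatorname{artanh}v\,dv\le\frac{s^2}{2(1-s^2)}.
$$

We have $k_0/N\to0$ and $k_0^2/(NT)\to1-\eta$. Taking $s=|k|/N$ gives, for $|k|\le k_0$ and complex $t$,

$$
|\cos kt|\le e^{|k\operatorname{Im}t|}\le e^{T(k/k_0)^2/2}\cosh^N(\operatorname{Im}t).
$$

By (9) and (10), $|H_0(z)|\le M(|z|+|1-z|)^N$ on $\mathbb C$, where $M=3e^{T/2}/Z$.

Write $H_0=\sum_xg_0(x)b_{N,x}$ and substitute $z=\zeta/(1+\zeta)$. This gives

$$
\Big|\sum_xg_0(x)\binom Nx\zeta^x\Big|\le M(1+|\zeta|)^N .
$$

Cauchy's estimate on $|\zeta|=v/(1-v)$ yields $|g_0(x)|\,b_{N,x}(v)\le M$ for all $v\in(0,1)$. By (8), $|g_0(x)|\le3M\sqrt{x+1}$.

The function $g$ belonging to $H$ equals $g_0(x)\binom Nx/\binom nx$ for $x\le N$, and zero otherwise. So $|g(x)|\le3M\sqrt{x+1}(1-\eta)^x$. By (2),

$$
|h_n(x)-d(x)|\le5M\eta^{-1}(1-\eta)^x\le\delta e^{T/2}(1-\eta)^x .
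$$

*Step 4: the digamma term.* We have $|d(x)-\log\{(x+1)/(n+1)\}|\le1/(x+1)$ and $\mathbb E_p(X+1)^{-1}\le1/\{(n+1)p\}$. For $Q=(X+1)/\{(n+1)p\}$, it follows that

$$
\mathbb E_p\log^2Q\le\mathbb E_p(Q+Q^{-1}-2)\le 1/(np).
$$

The triangle inequality in $L^2$ gives the last claim. ∎

### A.2 Proof of Theorem 1

Since $(1+\eta)(1-5\eta)\le(1-2\eta)^2$, Lemma 4 applies to every arm with $r=1$. It gives $\delta=e^{-T/2+4\sqrt T}=o(K^{-1/2})$. Also $m\ge\Lambda/\pi^2$, so

$$
\mathbb E_p\{h_n(X)-d(X)\}^2\le e^{8\sqrt T}\,\mathbb E_p(1-\eta)^X\le e^{8\sqrt T-\eta m}\to0 .
$$

Suppose first that there are no outliers. The errors $\Delta_i=\hat\theta_i-\theta_i$ are independent, and each is a sum of at most four terms $\pm\{h_n(X)-\log p\}$. Hence $|\mathbb E\Delta_i|\le4\delta$ and $\max_i\mathbb E\Delta_i^2\to0$. It follows that

$$
\sum_i\Delta_i=o_P(\sqrt K),\qquad\sum_i\Delta_i^2=o_P(K). \tag{11}
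$$

We have $\max|h_n|\le1+\log n+e^{4\sqrt T}=e^{O(\sqrt\Lambda)}$. Outliers therefore change the vector $(\Delta_i)$ by an expected $\ell^1$ distance of at most $K\varepsilon e^{O(\sqrt\Lambda)}=o(\sqrt K)$. So (11) still holds.

We use the standard EL expansion (Owen, 1990, proof of Theorem 1; see also Hjort, McKeague and Van Keilegom, 2009, Theorem 2.1). Suppose that

$$
\sum W_i=O_P(\sqrt K),\qquad K^{-1}\sum W_i^2=1+o_P(1),\qquad \max|W_i|=o_P(\sqrt K),
$$

and that the $W_i$ take both signs with probability tending to one. Then minus twice the log EL ratio for a zero mean is $K^{-1}(\sum W_i)^2+o_P(1)$. The sign condition follows from the other three, because when it fails $\sum W_i^2\le\max|W_i|\,|\sum W_i|$.

By (11) and the moment conditions, the three conditions hold for $W_i=(\hat\theta_i-\theta)/\tau$. Lyapunov's theorem then gives the $\chi^2(1)$ limit.

Let $\bar\theta=K^{-1}\sum\theta_i$. The conditions also hold for $W_i=(\hat\theta_i-\bar\theta)/\tau-t/\sqrt K$, for each fixed $t$. Thus $-2\log\mathcal R(\bar\theta+t\tau/\sqrt K)\to t^2$ in probability. The EL region for a mean is an interval, so its endpoints are as stated. ∎

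### A.3 Upper bounds in Theorem 2

Fix $\eta$ and apply Lemma 4 with $T=(1-\eta)\Lambda$. Let $\hat\theta$ be the average of the $\hat\theta_i$. Adding the bias, the standard deviation and the effect of outliers,

$$
\mathbb E|\hat\theta-\theta|\le4\delta+\frac{\tau_0+8+4\delta e^{T/2}}{\sqrt K}+8\varepsilon(1+\log n+\delta e^{T/2})\le5\delta+K^{-1/2+o(1)} .
$$

By concavity, the $r$ of Lemma 4 satisfies $\gamma(r)\ge(1-2\eta)\gamma(r_K)$. Also $\sqrt{rT}=o(T\gamma(r))$. Hence $\delta\le K^{-(1-3\eta-o(1))\gamma(r_K)}$. Since $\gamma\le1/2$, Markov's inequality gives the upper bounds on letting $\eta\downarrow0$. ∎

### A.4 An extremal inequality

**Lemma 5.** *Let $r>0$, $0\le s_0\le1$ and $r^2+s_0^2\ge1$. Let $R$ be entire, with $|R(s)|\le C_R\,e^{(2r\Lambda/\pi)|\operatorname{Im}s|}$ for some finite $C_R$. If $|R(s)|\le e^{\Lambda q(s)}$ for real $|s|\ge s_0$, then for all real $s$,*

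$$
\log|R(s)|\le\frac{2\Lambda}\pi\int_0^r\sqrt{\max(1-u^2,s_0^2)}\,du .
$$

*Proof.* Using the principal square root, put

$$
V(s)=\frac2\pi\int_0^r\operatorname{Re}\sqrt{\max(1-u^2,s_0^2)-s^2}\,du .
$$

This function is continuous on $\mathbb C$ and harmonic on $\mathcal D=\mathbb C\setminus\{s\in\mathbb R:|s|\ge s_0\}$. By (7), $V=q$ on the finite boundary of $\mathcal D$.

The identity $2(\operatorname{Re}\sqrt\zeta)^2=|\zeta|+\operatorname{Re}\zeta$ shows that $\operatorname{Re}\sqrt{c^2-s^2}\ge|\operatorname{Im}s|$ for real $c$. So $\log|R|-\Lambda V$ is subharmonic and bounded above on $\mathcal D$. Its upper limit is at most zero at every finite boundary point.

By the extended maximum principle (Ransford, 1995, Theorem 3.6.9), such a function is at most zero on any domain with non-polar boundary. We apply this to each component of $\mathcal D$. Finally, $V(s)\le V(0)$ for real $s$. ∎

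Now fix $\eta\in(0,1/5)$. Suppose that $1\le m\le\Lambda/\pi^2$ and $\Lambda/n\to0$, and let $I=[m/n,\,3\Lambda/(\eta n)]$. We consider two systems of weights.

- **Case I:** $v_x=1$ for all $x$.
- **Case II:** $v_x=b_{n,x}(m/n)^{1/2}$ for $x<m$, and $v_x=1$ otherwise.

Put $\|h\|=\max_xv_x|h(x)|$ and

$$
\omega=\inf_{h,\;c\in\mathbb R}\Big\{\sup_{p\in I}|\phi(p)-c-\mathbb E_ph(X)|+K^{-1/2}\|h\|\Big\}.
$$

**Lemma 6.** *Let $r'=(1+2\eta)r_K$. Let $\Gamma=\gamma(r')$ in Case I and $\Gamma=\gamma_0(r')$ in Case II. For large $K$,*

$$
\omega+2K^{-1/2}\ge\Lambda^{-3}K^{-\Gamma}.
$$

*Proof.* Below, $C$ depends only on $\eta$. Let $\delta=\omega+2K^{-1/2}$. Choose $h$ and $c$ such that $D(p)=\phi(p)-c-\mathbb E_ph(X)$ satisfies $|D|\le\delta$ on $I$, and $1+\|h\|\le\delta\sqrt K$. Then

$$
F(p)=p(1-p)D'(p)=p(1-p)\phi'(p)-\sum_x(x-np)h(x)b_{n,x}(p)
$$

is a polynomial with $F(0)=1$. Define

$$
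z(w)=\sin^2(w/\sqrt n),\qquad f(w)=F(z(w))\,e^{-\eta w^2}.
$$

The function $f$ is even and entire, and $f(0)=1$.

*Step 1: growth in a strip.* Let $w=u+iy$ with $|y|\le\sqrt\Lambda$, and put $p'=|z|/(|z|+|1-z|)$. By (9),

$$
|b_{n,x}(z)|\le e^{2y^2}b_{n,x}(p').
$$

Since $|z|=\sin^2(u/\sqrt n)+\sinh^2(y/\sqrt n)$, we have $np'\le n|z|\le u^2+2\Lambda$. In Case I this gives

$$
|F(z(w))|\le C\Lambda^2(1+u^2)\,\delta\sqrt K\,e^{2y^2}. \tag{12}
$$

In Case II the terms with $x<m$, at most $m+1$ in number, carry the factor $b_{n,x}(p')/v_x$. If $|y|\ge(1+\eta)\sqrt m$, then $p'\ge(y^2/n)e^{-2\Lambda/n}\ge m/n$. As $b_{n,x}$ decreases on $[x/n,1]$, the factor is at most one, and (12) holds. For the other values of $y$, we use $v_x\ge v_0\ge e^{-m}\ge1/K$. Then (12) holds with an extra factor $K$.

*Step 2: the Fourier transform.* Put $y_0=\sqrt{\Lambda/(4+2\eta)}$ and $\xi_0=\Lambda/y_0$. Let

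$$
s_0=\sqrt{(1-r'^2)_+}\ \text{ in Case I},\qquad s_0=\max\{\sqrt{(1-r'^2)_+},\,2r'/\pi\}\ \text{ in Case II}.
$$

Then $s_0\le1$, and in Case II $s_0y_0\ge(1+\eta)\sqrt m$. For $s\ge s_0$, move the integral defining $\hat f(\xi_0s)$ to the line $y=y_0\min(s,1)$. Step 1 justifies the shift, and (12) holds on the new line. By evenness,

$$
|\hat f(\xi_0s)|\le C\Lambda^2\delta\times\begin{cases}e^{\Lambda q(s)},&s_0\le|s|\le1,\\ e^{-\Lambda(|s|-1)},&|s|\ge1.\end{cases} \tag{13}
$$

*Step 3: localization.* Let $u_0=(1+\eta/2)\sqrt m$ and $u_1=\sqrt{3\Lambda/\eta}$. Let $\chi$ be the even function that equals one on $[0,u_0]$, vanishes beyond $(1+\eta)\sqrt m$, and is linear in between. For $u_0\le|u|\le u_1$ we have $z(u)\in I$ and

$$
F(z(u))=S(u)\,\frac{d}{du}D(z(u)),\qquad S(u)=\frac{\sqrt n}4\sin\frac{2u}{\sqrt n}.
$$

Here $|S(u)|\le|u|/2$, $|S'|\le1/2$ and $|\chi'|\le2/\eta$. Integrating by parts, this range contributes at most $C\delta(1+|\xi|)$ to the transform of $(1-\chi)f$ at $\xi$. By Step 1, the range $|u|>u_1$ contributes at most

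$$
C\Lambda^2\delta K^{3/2}\int_{u_1}^\infty(1+u^2)e^{-\eta u^2}du\le\delta .
$$

Thus, for real $s$,

$$
|\hat f(\xi_0s)-\widehat{\chi f}(\xi_0s)|\le C\Lambda\delta(1+|s|). \tag{14}
$$

*Step 4: conclusion.* The function $R(s)=\widehat{\chi f}(\xi_0s)\sin(s)/s$ is entire. It satisfies the growth condition of Lemma 5 with $r=r'$, because for large $K$

$$
(1+\eta)\sqrt m\,\xi_0+1\le2r'\Lambda/\pi .
$$

By (13) and (14), $|R(s)|\le C\Lambda^2\delta e^{\Lambda q(s)}$ for real $|s|\ge s_0$. Lemma 5 gives $|R|\le C\Lambda^2\delta K^\Gamma$ on the real line. By (14), a bound of the same form holds for $\hat f(\xi_0s)$ on $|s|\le1$. Fourier inversion and (13) now give

$$
1=f(0)\le C\Lambda^{5/2}\delta K^\Gamma ,
$$

which proves the lemma. ∎

### A.5 Lower bounds in Theorem 2

Suppose that two models give data distributions at total variation distance less than $1-2\beta$. Then $\ell^*$ is at least half the difference of their values of $\theta$. In all the models below $p_{i0}=m/n$, so only the law of $p_{i1}$ is varied.

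*The parametric bound.* Let $\Pi_0$ give mass $a=\min(1/2,\tau_0^2/4)$ to $2m/n$ and the rest to $m/n$. The two effects differ by an amount in $[\log2,\log3]$. Their variance is therefore bounded away from zero and is less than $\tau_0^2/2$. Changing $a$ to $a+c/\sqrt K$, with $c$ small, shows that $\ell^*\ge c'K^{-1/2}$ for some $c'>0$. This settles the case $r_K\ge1$. Passing to subsequences, we may assume $m\le\Lambda/\pi^2$.

*Duality.* Give $C(I)\times\mathbb R^{n+1}$ the norm $\sup_I|\cdot|+K^{-1/2}\|\cdot\|$. Then $\omega$ is the distance from $(\phi,0)$ to the subspace of pairs $(c+\mathbb E_ph(X),h)$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $I$ of norm at most one such that

$$
\nu(I)=0,\qquad\int\phi\,d\nu=\omega,\qquad\sum_x\frac{|\nu_x|}{v_x}\le K^{-1/2},\quad\text{where }\nu_x=\int b_{n,x}\,d\nu . \tag{15}
$$

Write $\nu=\nu_+-\nu_-$ with probability measures $\nu_\pm$ on $I$.

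Let $x_1=\lceil18\Lambda/\eta\rceil$. Let $\mu$ be the law of $\max(x,m)/n$ for $x$ uniform on $\{0,\dots,x_1\}$. For $0<\lambda\le\Lambda^{-2}$, take

$$
\Pi_\pm=(1-2\lambda)\Pi_0+\lambda\mu+\lambda\nu_\pm .
$$

Both laws satisfy Assumption 1, and all their effects are $O(\log\Lambda)$. For large $K$ their variances are bounded away from zero and at most $\tau_0^2$, and their fourth moments are bounded. Their values of $\theta$ differ by $\lambda\omega$. The laws $P_\pm$ of $X_{i1}$ satisfy $P_+(x)-P_-(x)=\lambda\nu_x$.

*No outliers.* Use Case II and $\lambda=\Lambda^{-2}$. By (8), $P_\pm(x)\ge\lambda v_x^2/\{3(x_1+1)^{3/2}\}$ for $x\le x_1$. For $p\in I$ we have $np\le x_1/6$, so Chernoff's bound gives $\mathbb P_p(X>x_1)\le2^{-x_1}$. By (15),

$$
\sum_x\Big\{\sqrt{P_+(x)}-\sqrt{P_-(x)}\Big\}^2
\le\sum_{x\le x_1}\frac{\lambda^2\nu_x^2}{P_-(x)}+\sum_{x>x_1}|\nu_x|
\le\frac{3\lambda(x_1+1)^{3/2}}K+2^{-x_1}=o(K^{-1}).
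$$

The total variation distance between the $K$-fold products therefore tends to zero, and $\ell^*\ge\lambda\omega/2$. Combining this with the parametric bound and Lemma 6,

$$
\ell^*\ge c''\Lambda^{-5}K^{-\gamma_0(r')}
$$

for some $c''>0$. A change of variable gives $\gamma_0(r')\le(1+2\eta)^2\gamma_0(r_K)$. Powers of $\Lambda$ are negligible, because $\Lambda\gamma(r_K)\ge\sqrt\Lambda$. Letting $\eta\downarrow0$, and using the parametric bound once more, proves the lower bound in (b).

We have $\bar\gamma(r)=\gamma(r)$ if $r\ge1$ or $\sqrt{1-r^2}\ge2r/\pi$. For $r=r_K$, the second condition is $\Lambda\ge(\pi^2+4)m$. Between these two ranges, with $b=2r/\pi$,

$$
\gamma_0(r)=b^2+\frac{\arccos b-b\sqrt{1-b^2}}\pi .
$$

At $b^2=4/11.3$ this equals $0.4989\ldots$. Since $\gamma_0$ is increasing, part (b) follows.

*Outliers.* The bounds just proved hold for every $\varepsilon$, because a replacement table may be drawn from the uncontaminated law. So only the range $\pi^2m\le\Lambda\le(\pi^2+4)m$ remains, and there $\gamma(r_K)$ is bounded away from zero.

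Use Case I and $\lambda=\Lambda^{-2}\min(1,\varepsilon\sqrt K)=K^{-o(1)}$. By (15), the signed measure $(1-\varepsilon)(P_+-P_-)/\varepsilon$ has total mass zero and norm at most one. It can thus be written as $Q_--Q_+$ with probability measures $Q_\pm$. Replace the treatment count of an outlying study by a draw from $Q_\pm$, as in Chen, Gao and Ren (2018). The two observed laws $(1-\varepsilon)P_\pm+\varepsilon Q_\pm$ then coincide, so $\ell^*\ge\lambda\omega/2$.

Lemma 6 and the parametric bound give $\ell^*\ge K^{-\gamma(r')-o(1)}$. By concavity, $\gamma(r')\le(1+2\eta)\gamma(r_K)$. Letting $\eta\downarrow0$ proves (a). ∎

### A.6 Proof of Corollary 3

Apply Lemma 4 with $T=(1-2\eta)^2\pi^2m$, so that $r=1$. The bias is at most $e^{-T/2+4\sqrt T}$, and $\max|h_n|\le1+\log n+e^{4\sqrt T}$. Letting $\eta\downarrow0$ slowly gives the first claim.

Conversely, suppose that $\max|h|\le e^{o(m)}$ and that the bias is at most $e^{-cm}$ for some $c>\pi^2/2$. Take $K=\lfloor e^{2cm}\rfloor$. In Case I we then have $\omega\le K^{-1/2+o(1)}$. But $r_K\to\pi/\sqrt{2c}<1$, so for small $\eta$ the exponent $\gamma(r')$ is bounded away from $1/2$. This contradicts Lemma 6. ∎
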